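\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Chain}{\mathrm{Chain}}
\newcommand{\Prod}{\mathrm{Prod}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\title{Optimal Communication Tradeoffs for the $aBc$ Problem\\ and Longer Orthogonal Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $aBc$ problem three players hold $a\in S^{n-1}$, $B\in O_n$ and $c\in S^{n-1}$, and must tell $a^TBc=1$ from $a^TBc=-1$. Klauck and Lim established one point of a tradeoff between the amounts the players communicate, for protocols in which Alice only announces the answer. We determine the whole tradeoff, up to constant factors, for randomized protocols with unrestricted interaction.

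Give each player a separate budget of at least one bit. Our results are:
\begin{enumerate}
\item With budgets $k_A,k_B,k_C$ the best advantage over guessing for $aBc$ is
$\Theta\big(\min\{1,\sqrt{(k_Ak_B+k_Bk_C+k_Ak_C)/n}\}\big)$.
\item For any fixed number $m\geq3$ of players and the product $a^TB_2\cdots B_{m-1}c$, the best advantage is $\Theta(\min\{1,\sqrt{\Delta/n^{m-2}}\})$. Here $\Delta$ is the product of the $m-1$ largest budgets, each capped at $n$.
\item For even $n$ the same holds when all players have matrices from $SO_n$ and must tell product $I$ from product $-I$. In particular the $ABC$ problem has randomized complexity $\Theta(\sqrt n)$.
\item For $n^{-1/2}\leq\epsilon\leq1$, approximating $a^TB_2\cdots B_{m-1}c$ with additive error below $\epsilon$ needs $\Delta=\Omega(n^{m-2}/\epsilon^2)$. This is tight up to constant factors in the budgets.
\end{enumerate}
\end{abstract}

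\section{Introduction}

Klauck and Lim \cite{KL} introduced the $aBc$ problem as the coarsest way of approximating an inner product after a change of basis. Alice has a unit vector $a$, Bob an orthogonal matrix $B$, Charlie a unit vector $c$, and they are promised that $a^TBc=\pm1$. The sign can be found if Charlie sends $k$ bits and Bob sends $O(n/k)$ bits. The main theorem of \cite{KL} matches this at one value of $k$: if Charlie sends $o(n^{2/3})$ bits, Bob sends $o(n^{1/3})$ bits, and Alice is silent until she gives the answer, then the error is at least $1/5$.

We let all three players speak, in any order and for any number of rounds, with arbitrary budgets $k_A,k_B,k_C\geq 1$. We show that the best possible advantage over guessing is
\[\Theta\left(\min\left\{1,\sqrt{\frac{k_Ak_B+k_Bk_C+k_Ak_C}{n}}\right\}\right).\]
So bounded error requires the two largest budgets to have product $\Omega(n)$, and the third player may as well be silent until the end. This is the case $m=3$ of Theorems \ref{upper} and \ref{lower}, which treat any fixed number $m\ge3$ of factors and also give the tradeoff for additive error $\epsilon\geq n^{-1/2}$. For even $n$ the bound on the advantage holds even for the easier problem in which the vectors are replaced by matrices and the product is $\pm I$. For $m=3$ this is the $ABC$ problem of \cite{KLim}, whose complexity is the third open problem of \cite{KL}.

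Two lines of work have improved on \cite{KL}. Ellis, Kindler, Lifshitz and Minzer \cite{EKLM} proved level-$d$ inequalities on $SO_n$. They deduce that $Bc$ is nearly uniform when $B$ and $c$ come from sets of measure $e^{-\delta\sqrt n}$, which gives an $\Omega(\sqrt n)$ bound for a silent Alice. Their inequalities apply to sets of unequal measure too, and we claim no novelty for the case of a silent Alice. When everybody speaks, their mixing theorem gives $\Omega(n^{1/3})$ for $ABC$, the best earlier bound that we know. They also show that a product of three sets of measure $e^{-\Theta(n^{1/3})}$ can be biased, so one cannot go further by proving that every large rectangle is balanced. Arunachalam, Girish and Lifshitz \cite{AGL} used the same inequalities to prove $\Omega(\sqrt n)$ for a two-player product of four matrices.

The second line concerns Vector in Subspace, for which Wang \cite{Wang} recently raised the $\Omega(n^{1/3})$ bound of Klartag and Regev \cite{KR} to $\Omega(\sqrt n)$. That problem is the special case of $aBc$ in which $a=c$ and $B$ is the reflection in a subspace, so the \emph{total} communication of $aBc$ is now known to be $\Theta(\sqrt n)$. This does not determine the tradeoff. For instance, the budgets $k_A=k_B=n^{0.3}$, $k_C=n^{0.6}$ exceed $\sqrt n$ in total, and we show that they give advantage only $\Theta(n^{-0.05})$. The reduction also does not apply to $ABC$, and it gives no more than $\sqrt n$ for longer products.

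The plan of our lower bound is due to Wang. One adds an imaginary part to the inputs so that an even moment of the relevant form vanishes, splits the conditional distributions into subgaussian pieces, and uses the vanishing moment to bound a real centre. Wang's proof also contains a fourth-root gain for moment tensors of subgaussian pieces. Related decompositions appear in work of Eldan \cite{Eldan} and of Girish, Sinha, Tal and Wu \cite{GSTW}.

We add three things. First, we work on the group itself, with a random complex structure supplying the imaginary part. Second, we prove a weighted fourth-root bound (Theorem \ref{centred}) that holds in all degrees up to the entropy of the piece. It applies to each player separately, which is what lets us keep the budgets apart. Third, we expand the characters of $SO_n$ in products of traces with summable coefficients (Lemma \ref{expand}), which handles the promise that a product of matrices is exactly $\pm I$.

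\section{Preliminaries}

\subsection{Constants and Norms}

The number $m\geq3$ is fixed and $n\geq4$. We write $C$ for large and $\delta$ for small positive constants, whose values may change between occurrences. These, and the constants in $O,\Omega,\Theta$, depend on $m$ only.

For a real or complex vector, matrix or tensor $T$, $|T|$ is the Euclidean norm of its entries. The pairing $\langle S,T\rangle=\sum_\alpha S_\alpha T_\alpha$ is bilinear. The $L^q$ norm of a random variable is $\|\cdot\|_q$.

\begin{fact}\label{contract}
Suppose all indices of some tensors are contracted in pairs, and no pair lies within one tensor. Then the absolute value of the result is at most the product of the norms of the tensors. This remains true if unitary matrices are inserted between paired indices.
\end{fact}

Indeed, contracting two tensors along all their shared indices is a matrix product, for which $|ST|\leq|S||T|$, and it creates no pair within one tensor. A unitary can be absorbed into an adjacent tensor.

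\subsection{Concentration and Coupling}

We write $\mu$ for the Haar probability measure on $SO_n^t$, where $t\leq m$. We identify a tuple $A\in SO_n^t$ with a block diagonal matrix and put $X=\sqrt nA$. Distances are measured by $|X-X'|$.

\begin{fact}[{\cite[Chapter 5]{Meckes}}]\label{conc}
If $\phi$ is a real $1$-Lipschitz function of $X$, then $\E_\mu e^{s(\phi-\E_\mu\phi)}\leq e^{Cs^2}$ for all real $s$. Hence, if $u\geq1$ and $\mu(S)\geq e^{-u}$, the points within distance $C\sqrt u$ of $S$ have measure at least $1-e^{-u}$.
\end{fact}

\begin{fact}[Strassen \cite{Strassen}]\label{strassen}
Let $\nu,\mu$ be probability measures on a compact metric space. Suppose $\nu(S)\leq\mu(S^R)+\eta$ for all closed $S$, where $S^R$ is the closed $R$-neighbourhood. Then there is a coupling of $\nu$ and $\mu$ under which the distance exceeds $R$ with probability at most $\eta$.
\end{fact}

A random tensor $Y$ is \emph{subgaussian} if $\E e^{\mathrm{Re}\langle z,Y\rangle}\leq2e^{C|z|^2}$ for all $z$. This implies $\|\langle z,Y\rangle\|_q\leq C\sqrt q\,|z|$ for $q\geq1$. By Cauchy--Schwarz, a sum of two subgaussian tensors is subgaussian even if they are dependent.

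\subsection{Representations}\label{reps}

We use the following classical facts \cite{GW}. Let $n=2r$. The irreducible representations $V_\lambda$ of $SO_n$ are indexed by integer vectors with $\lambda_1\geq\dots\geq\lambda_{r-1}\geq|\lambda_r|$. We call $\sum_i|\lambda_i|$ the \emph{level}, and write $\chi_\lambda$ for the character and $N_\lambda$ for the dimension. For $d<r$ the indices of level $d$ are the partitions $\lambda\vdash d$.

Let $S^\lambda$ be the irreducible representation of the symmetric group $\mathfrak S_d$ indexed by $\lambda$, of dimension $f^\lambda$. For $d<r$ the traceless tensors in $(\mathbb C^n)^{\otimes d}$, that is, those killed by every contraction of two indices, decompose under $SO_n\times\mathfrak S_d$ as $\bigoplus_{\lambda\vdash d}V_\lambda\otimes S^\lambda$. Let $s_\lambda$ be the multiplicity of $S^\lambda$ in $(\mathbb C^r)^{\otimes d}$, and let $x_1,\dots,x_d$ be the contents (column minus row) of the boxes of $\lambda$. The hook-content formula and Weyl's dimension formulas give
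\begin{equation}\label{weyl}
2^ds_\lambda=\frac{f^\lambda}{d!}\prod_{t=1}^d(n+2x_t),\qquad
\frac{N_\lambda}{s_\lambda}=\prod_{1\leq i<j\leq r}\frac{n+\lambda_i+\lambda_j-i-j}{n-i-j}.
\end{equation}
The Jucys--Murphy elements $\mathsf x_t=\sum_{s<t}(s\ t)\in\mathbb C[\mathfrak S_d]$ commute. The space $S^\lambda$ has a basis of common eigenvectors, on each of which the eigenvalues of $\mathsf x_1,\dots,\mathsf x_d$ are the contents of $\lambda$ in some order \cite{OV}.

\begin{lem}\label{dim}
If $1\leq D\leq n/20$ is an integer and $\lambda$ has level $L>D$, then $N_\lambda\geq2^D$.
\end{lem}
\begin{proof}
Take $t\in\{D,D+1\}$ with the parity of $L$, and let $v=\lambda-(1^t,0^{r-t})$. For $j\leq r-2$ we have $v_1+\dots+v_j\geq\min\{j,L\}-\min\{j,t\}\geq0$. The numbers $v_1+\dots+v_{r-1}\pm v_r$ are even. They equal $L-t\geq 0$ if $\lambda_r=0$, and are at least $r-2-t\geq0$ otherwise. So $v$ is a nonnegative integer combination of simple roots, and the dominant weight $(1^t,0^{r-t})$ occurs in $V_\lambda$. So do its $2^t$ images under sign changes.
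\end{proof}

\subsection{Spherical Harmonics}

The spherical harmonics of degree $d$ form $V_{(d)}$. If $\phi$ is a unit vector of $V_{(d)}$ fixed by the stabilizer of $e_1$, then $\phi^*V_{(d)}(g)\phi=P_d(g_{11})$, where $P_d$ is the Gegenbauer polynomial with $P_d(1)=1$. For $|\rho|<1$ the Poisson kernel
\begin{equation}\label{poisson}
\frac{1-\rho^2}{(1-2\rho g_{11}+\rho^2)^{n/2}}=\sum_{d\geq0}\rho^dN_{(d)}P_d(g_{11})
\end{equation}
is a probability density on $SO_n$, and the series converges uniformly \cite{ABR}. Call this distribution $\mathcal P_\rho$. As $\rho\to\pm1$ it converges weakly to the uniform distribution $\mathcal P_{\pm1}$ on $\{g:g_{11}=\pm1\}$. We have $\E P_d(g_{11})=\rho^d$, with $P_1(t)=t$ and $P_2(t)=(nt^2-1)/(n-1)$. So $g_{11}$ has mean $\rho$ and variance $(1-\rho^2)/n$ under $\mathcal P_\rho$.

\subsection{Communication Complexity and Rectangles}

We use number-in-hand protocols with a blackboard and public coins. The board and the coins determine the next speaker and, at the end, the output. A player who announces the answer thus pays one bit. All maps are Borel measurable. A player has \emph{budget} $k$, a positive integer, if that player never writes more than $k$ bits. A protocol that is given only on promised inputs is extended to all inputs by stopping when a budget would be exceeded.

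A protocol has \emph{advantage} $\gamma$ if it is correct with probability at least $(1+\gamma)/2$ on every promised input. $R(f)$ is the least total communication that achieves error $1/3$. Once the coins are fixed, the inputs with a given transcript $\tau$ form a rectangle $\prod_pS_p(\tau)$, with one side for each player $p$.

\section{The Problem}

There are $m$ players. In $\Chain_{m,\epsilon}$, player $1$ holds $a\in S^{n-1}$, player $i$ holds $B_i\in O_n$ for $1<i<m$, and player $m$ holds $c\in S^{n-1}$. They must find the sign of $a^TB_2\cdots B_{m-1}c$, given that its absolute value is at least $\epsilon$. Any player who can estimate the product with error below $\epsilon$ can solve this with one more bit. We write $\Chain_m$ for $\Chain_{m,1}$, so that $aBc=\Chain_3$.

In $\Prod_m$, defined for even $n$, player $i$ holds $A_i\in SO_n$ and the task is to tell $A_1\cdots A_m=I$ from $A_1\cdots A_m=-I$. Thus $ABC=\Prod_3$. The substitution
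\begin{equation}\label{subst}
a=A_1^Te_1,\qquad B_i=A_i,\qquad c=A_me_1
\end{equation}
turns the chain product into $(A_1\cdots A_m)_{11}$, and reduces $\Prod_m$ to $\Chain_m$.

Given budgets $k_1,\dots,k_m$, let $k_*=k_{i_0}$ be a smallest one, and put
\[\Delta=\prod_{i\neq i_0}\min\{k_i,n\}.\]

\section{Notations}

\begin{center}
\begin{tabular}{|l|p{10cm}|}
\hline
Notation & Meaning\\
\hline
$k_*$, $\Delta$ & Smallest budget, and product of the others (capped at $n$)\\
$X$, $Z$ & Scaled input $\sqrt nA$, and its complex lift $X(I+\ii J)$\\
$M$, $Y$ & Real centre of a regular measure, and $Z-M$\\
$\tau$, $\omega$ & Transcript, and its refinement into regular pieces\\
$|\sigma|$ & Least number of transpositions with product $\sigma$\\
$\Lambda_\sigma$ & Product of traces of powers of $QZ_1\cdots Z_m$, one per cycle of $\sigma$\\
$\mu_g$ & Uniform distribution on $\{A\in SO_n^m:A_1\cdots A_m=g\}$\\
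$\mu^\rho$ & Mixture of the $\mu_g$ with $g\sim\mathcal P_\rho$\\
\hline
\end{tabular}
\end{center}

Under $\mu_g$, any $m-1$ of the matrices are independent and Haar distributed.

\section{Upper Bounds}

The protocol replaces vectors by correlated public ones, as in \cite{Raz,KNR,KL}. Every player speaks once.

\begin{theorem}\label{upper}
Let $k_1,\dots,k_m$ be any budgets.
\begin{enumerate}
\item If $\Delta\geq n^{m-2}/\epsilon^2$, then with budgets $Ck_i$ player $i_0$ can estimate $a^TB_2\cdots B_{m-1}c$ with error below $\epsilon$, with probability at least $2/3$ on every input.
\item With budgets $k_i$ there is a protocol for $\Chain_m$, and hence for $\Prod_m$, with advantage $\Omega(\min\{1,\sqrt{\Delta/n^{m-2}}\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume all $k_i\leq n$. A player who knows a vector $x$ of publicly known length can use $k$ bits to publish its \emph{rounding}
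\[\hat x=|x|\sqrt{\frac\pi2}\cdot\frac1k\sum_{l=1}^k\sgn\langle g_l,x\rangle\,g_l,\]
where the $g_l$ are fresh public standard Gaussian vectors. We have
\[\E\hat x=x,\qquad\mathrm{Var}\langle\hat x,y\rangle\leq\frac\pi{2k}|x|^2|y|^2,\qquad\E|\hat x|^2\leq\Big(1+\frac{\pi n}{2k}\Big)|x|^2.\]
The players $i>i_0$ speak in decreasing order. Player $m$ rounds $c$, and each of the others applies his matrix to the last published vector and rounds the result. The players $i<i_0$ do the same from the left, starting from $a$ and using transposes. All lengths are public because the matrices are orthogonal.

At any time, the \emph{current estimate} is the product of the current left vector, the unused matrices and the current right vector. It starts at the true value, and at the end it is known to player $i_0$. Each step changes it from some $\langle x,y\rangle$ to $\langle\hat x,y\rangle$.

For part 1, let player $i$ use $Lk_i$ bits. The current estimate is a martingale, and the bounds on the variances of its steps telescope to
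\[\frac1n\Big(\prod_{i\neq i_0}\Big(1+\frac{\pi n}{2Lk_i}\Big)-1\Big)\leq\frac{3^{m-1}n^{m-2}}{L\Delta}.\]
Take $L=3^m$ and apply Chebyshev's inequality.

For part 2, let player $i$ use $k_i$ bits. Let $t\in[-1,1]$ be the current estimate divided by the lengths of the two current vectors. The cosine $\alpha$ of the angle between $x$ and $\hat x$ is positive. The Paley--Zygmund inequality for $\langle\hat x,x\rangle$ and Markov's inequality for $|\hat x|^2$ give $\Pr[\alpha\geq\delta\sqrt{k/n}]\geq\delta$. By rotational symmetry about $x$, a step sends $t$ to $t'=\alpha t+\xi$, where $\xi$ is $\sqrt{(1-\alpha^2)(1-t^2)}$ times a coordinate of an independent uniform point of $S^{n-2}$. So given $\alpha$ and $t$, the noise $\xi$ is symmetric and unimodal, with variance at most $1/(n-1)$.

Let $\clip$ be truncation to $[-1,1]$. Player $i_0$ announces a random sign with mean $\clip(\sqrt n\,t/4)$. At every stage the expected output is an odd function of the current $t$. Suppose that after some step this function $\psi$ satisfies $\psi(t)\geq\gamma\clip(\beta t)$ for $t\geq0$, where $\gamma>0$ and $0<\beta\leq\sqrt n/4$. If $t\geq0$ before the step, then $t'$ lies in any set of positive numbers at least as often as in its negative. Hence $\E\psi(t')\geq\gamma\E\clip(\beta t')$.

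For $s\geq0$ the sum $\clip(s+z)+\clip(s-z)$ is nonnegative, and it is at least $\clip(s)$ if $|z|\leq1/2$. As $|\beta\xi|\leq1/2$ with conditional probability at least $2/3$,
\[\E\psi(t')\geq\frac\gamma3\E\clip(\beta\alpha t)\geq\delta\gamma\clip\big(\beta\sqrt{k/n}\,t\big).\]
Going backwards through the $m-1$ steps gives advantage at least $\delta\clip\big(\sqrt n\prod_{i\neq i_0}\sqrt{k_i/n}\big)$.
\end{proof}

\section{Moment Theorems for Regular Measures}

From now on $n$ is even, unless we say otherwise. In this section we study the input $A\in SO_n^t$ of a single player.

\subsection{A Complex Lift}

Fix an orthogonal matrix $J_0$ with $J_0^2=-I$, and let $J=UJ_0U^T$ with $U$ Haar distributed in $SO_n$. Then $J^T=-J$ and $\E J=0$. The matrix $\Pi_J=(I+\ii J)/2$ is a Hermitian projection of rank $n/2$, and $\Pi_J^T\Pi_J=0$. The \emph{lift} of $A$ is
\[Z=X(I+\ii J)=2\sqrt n\,A\Pi_J,\]
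where each block of $A$ gets its own $J$, independent of everything else.

The next lemma is close to the moment bounds of \cite{EKLM}, which also come from a coupling with Gaussian matrices.

\begin{lem}\label{haar}
If $A\sim\mu$, then $\|\langle T,Z^{\otimes j}\rangle\|_q\leq(Cjq)^{j/2}|T|$ for all $j\geq1$, $q\geq2$ and tensors $T$. Consequently, for every random variable $h$ on the same probability space and $0<\theta\leq1$,
\begin{equation}\label{dual}
|\E[hZ^{\otimes j}]|\leq(Cj/\theta)^{j/2}\|h\|_{1+\theta}.
\end{equation}
\end{lem}
\begin{proof}
Fix $J$. Let $\Gamma$ be block diagonal with $t$ independent standard Gaussian $n\times n$ blocks. In the polar decomposition $\Gamma=HO$, the factor $O$ is Haar distributed in $O_n^t$ and independent of the positive definite factor $H$. By invariance $\E\ln H=\gamma I$ for a scalar $\gamma$. The squared determinant of a block is a product of chi-square variables with $1,\dots,n$ degrees of freedom, so
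\[\gamma\geq\frac1{2n}\sum_{l=1}^n(\ln l-2)\geq\frac{\ln n-3}2.\]
For a unit vector $w$, two uses of Jensen's inequality give $\E\,w^*H^{\otimes j}w\geq\exp(\E\,w^*\ln(H^{\otimes j})w)=e^{j\gamma}$. So $\bar H=\E H^{\otimes j}$ has an inverse of operator norm at most $(C/n)^{j/2}$. Since $\E[(\Gamma\Pi_J)^{\otimes j}\mid O]=\bar H(O\Pi_J)^{\otimes j}$, there is a $T'$ with
\[\langle T,(O\Pi_J)^{\otimes j}\rangle=\E[\langle T',(\Gamma\Pi_J)^{\otimes j}\rangle\mid O],\qquad|T'|\leq(C/n)^{j/2}|T|.\]
The product of any two entries of $\Gamma\Pi_J$ has mean zero, because $\Pi_J^T\Pi_J=0$. So products of entries equal their Wick products. Thus $\langle T',(\Gamma\Pi_J)^{\otimes j}\rangle$ lies in the $j$th Gaussian chaos and has $L^2$ norm at most $\sqrt{j!}\,|T'|$. By Gaussian hypercontractivity its $L^q$ norm is at most $2(jq)^{j/2}|T'|$ (see \cite{Janson} for these facts). Conditional expectation contracts $L^q$, and restricting $O$ to $SO_n^t$ costs a factor of at most $2^t$. This proves the first bound. H\"older's inequality with $q=1+1/\theta$ gives (\ref{dual}).
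\end{proof}

\subsection{Splitting a Set into Regular Pieces}

\begin{defn}[Regular Measure]
Let $\kappa\geq1$. A probability measure $\nu$ on $SO_n^t$ is $\kappa$-regular with centre $M$, a real block diagonal matrix, if $d\nu/d\mu\leq e^{C\kappa}$, $|M|^2\leq C\kappa$, and $X-M$ is subgaussian under $\nu$.
\end{defn}

The constants here are fixed by the next proof. Note that regularity is preserved when $\kappa$ increases.

\begin{lem}\label{split}
For every measurable $S\subseteq SO_n^t$, the restriction of $\mu$ to $S$ is a countable sum $\sum_lw_l\nu_l$, where $w_l>0$, the measure $\nu_l$ is $u_l$-regular, and $\sum_{l:u_l>u}w_l\leq e^{-u}$ for all integers $u\geq1$.
\end{lem}
\begin{proof}
We first show that if $0\leq f\leq1$ and $\int f\,d\mu\geq e^{-u}$, then $f\mu$ dominates a positive multiple of a $u$-regular measure. By Fact \ref{conc} there is a constant $b$ with $\E_\mu e^{\langle z,X\rangle}\leq e^{b|z|^2}$ for real $z$. Let $\psi(z)=\ln\int fe^{\langle z,X\rangle}d\mu$. The function $\psi(z)-2b|z|^2$ is at most $-b|z|^2$, and is at least $-u$ at $0$. So it has a maximizer $z_0$, with $b|z_0|^2\leq u$ and $\psi(z_0)\geq-u$.

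Put $\nu_0=fe^{\langle z_0,X\rangle-\psi(z_0)}\mu$ and $M=4bz_0$. By maximality,
\[\E_{\nu_0}e^{\langle z,X-M\rangle}=e^{\psi(z_0+z)-\psi(z_0)-4b\langle z,z_0\rangle}\leq e^{2b|z|^2}.\]
In particular $\E_{\nu_0}e^{\langle z_0,X\rangle}\leq e^{6u}$, so the event $\langle z_0,X\rangle\leq7u$ has probability at least $1/2$. Conditioning $\nu_0$ on it gives a $u$-regular measure with density at most $2e^{8u}f$, as required.

Now start from $f=1_S$ and proceed in stages $u=1,2,\dots$. In stage $u$, repeatedly subtract a multiple of a $u$-regular measure that is dominated by the remainder, each time with at least half the supremum of the possible masses. Either no such multiple is left after finitely many steps, or the masses tend to zero. In both cases the final remainder of the stage dominates no such multiple, so its mass is below $e^{-u}$. This bounds the mass of all later pieces, and shows that nothing is left in the limit.
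\end{proof}

\subsection{Centred Moments}

For a $\kappa$-regular measure each factor of a moment tensor of $Z$ costs $\sqrt\kappa$. After centring, it costs only about $\kappa^{1/4}$.

\begin{theorem}\label{centred}
Let $\nu$ be $\kappa$-regular with centre $M$, let $A\sim\nu$ have lift $Z$, and put $Y=Z-M$. Then $Y$ is subgaussian. For every integer $1\leq j\leq\kappa$ and every function $h$ of $(A,J)$,
\begin{align}
|\E[hZ^{\otimes j}]|&\leq(C\kappa)^{j/2}\|h\|_2,\label{crude}\\
|\E[hY^{\otimes j}]|&\leq(Cj\kappa)^{j/4}\|h\|_4.\label{fine}
\end{align}
\end{theorem}
\begin{proof}
Given $A$, the matrix $XJ$ has mean zero and is a $2$-Lipschitz function of $\sqrt nU$. So it is subgaussian by Fact \ref{conc}, and so is $Y=(X-M)+\ii XJ$.

Let $q=2\kappa/j\geq2$. By the density bound and Lemma \ref{haar}, the $L^q$ norm of $\langle T,Z^{\otimes j}\rangle$ under $\nu$ is at most $e^{C\kappa/q}(Cjq)^{j/2}|T|\leq(C\kappa)^{j/2}|T|$. Cauchy--Schwarz gives (\ref{crude}). Expanding $Y=Z-M$ shows that (\ref{crude}) also holds for $Y$.

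For (\ref{fine}) we couple $\nu$ with $\mu$. If $\nu(S)>e^{-\kappa}$ then $\mu(S)\geq e^{-C\kappa}$, so the $C\sqrt\kappa$-neighbourhood of $S$ has $\mu$-measure at least $1-e^{-\kappa}$. By Fact \ref{strassen} there is a coupling of $A$ with $\tilde A\sim\mu$ under which the event $\mathcal G=\{|X-\tilde X|\leq C\sqrt\kappa\}$ fails with probability at most $e^{-\kappa}$. The complement of $\mathcal G$ contributes little:
\[|\E[h1_{\mathcal G^c}Y^{\otimes j}]|\leq(C\kappa)^{j/2}e^{-\kappa/4}\|h\|_4\leq(Cj\kappa)^{j/4}\|h\|_4,\]
since $\kappa^je^{-\kappa}\leq j^j$.

Take $J$ independent of $(A,\tilde A)$, and put $\zeta=\tilde X(I+\ii J)$ and $v=Y-\zeta$. Both $Y$ and $\zeta$ are subgaussian. So the real vector $w=(\mathrm{Re}\,v,\mathrm{Im}\,v)$ is subgaussian, and $|w|\leq C\sqrt\kappa$ on $\mathcal G$. Let $h_0=h1_{\mathcal G}$. The power $Y^{\otimes j}=(\zeta+v)^{\otimes j}$ has $2^j$ terms, and $v$ is the image of $w$ under a linear map of norm $\sqrt2$. So it is enough to show that
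\begin{equation}\label{mixed}
|\E[h_0\,\zeta^{\otimes s}\otimes w^{\otimes(j-s)}]|^2\leq(C\sqrt{j\kappa})^j\|h\|_4^2\qquad(0\leq s\leq j).
\end{equation}

Let $\theta=\sqrt{j/\kappa}\leq1$, let $\xi$ be an independent standard Gaussian vector, and put $\Phi_\xi=\exp(\sqrt\theta\langle\xi,w\rangle-\theta|w|^2/2)$. Below, $\E_\xi$ averages over $\xi$, and all other expectations and norms are for fixed $\xi$. Primes denote an independent copy of everything except $\xi$. For $q\geq1$,
\begin{equation}\label{gauss}
\E_\xi(\Phi_\xi\Phi_\xi')^q=\exp\Big(q^2\theta\langle w,w'\rangle+\tfrac12q(q-1)\theta(|w|^2+|w'|^2)\Big).
\end{equation}
The case $q=1$, followed by (\ref{dual}) applied to $\zeta$, gives
\begin{equation}\label{series}
\sum_{l\geq0}\frac{\theta^l}{l!}|\E[h_0\zeta^{\otimes s}\otimes w^{\otimes l}]|^2=\E_\xi|\E[h_0\Phi_\xi\zeta^{\otimes s}]|^2\leq(Cj/\theta)^s\,\E_\xi\|h_0\Phi_\xi\|_{1+\theta}^2.
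\end{equation}
Now use (\ref{gauss}) with $q=1+\theta\leq2$, and then Cauchy--Schwarz:
\begin{align*}
\E_\xi\|h_0\Phi_\xi\|_q^{2q}&\leq e^{C\theta^2\kappa}\,\E\big[|h_0h_0'|^qe^{q^2\theta\langle w,w'\rangle}\big]\\
&\leq e^{C\theta^2\kappa}\|h\|_4^{2q}\Big(\E\big[1_{\mathcal G'}e^{2q^2\theta\langle w,w'\rangle}\big]\Big)^{1/2}\leq2e^{C\theta^2\kappa}\|h\|_4^{2q}.
\end{align*}
In the last step we fixed $w'$, which has norm at most $C\sqrt\kappa$, and used that $w$ is subgaussian. As $\theta^2\kappa=j$, Jensen's inequality gives $\E_\xi\|h_0\Phi_\xi\|_q^2\leq C^j\|h\|_4^2$. Keeping only the term $l=j-s$ in (\ref{series}) bounds the left side of (\ref{mixed}) by $(Cj/\theta)^j\|h\|_4^2$. Finally $j/\theta=\sqrt{j\kappa}$.
\end{proof}

\section{Moments Conditioned on a Transcript}\label{cond}

The argument allows a player to hold several factors. Assign the positions $1,\dots,m$ to players so that consecutive positions have different owners, and let $k_i\leq n$ be the budget of the owner of position $i$. We treat two cases together.
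\begin{itemize}
\item In the \emph{vector case}, $Q=e_1e_1^T$.
\item In the \emph{matrix case}, $Q\in SO_n$ is fixed, and positions $1$ and $m$ also have different owners.
\end{itemize}
Let $A=(A_1,\dots,A_m)\sim\mu$ have lifts $Z_1,\dots,Z_m$. Let $\tau$ be the transcript of a deterministic protocol on $A$. For $\sigma\in\mathfrak S_d$, acting on $(\mathbb C^n)^{\otimes d}$, put
\[\Lambda_\sigma=\tr\big(\sigma\,(QZ_1\cdots Z_m)^{\otimes d}\big),\qquad\Lambda=\tr(QZ_1\cdots Z_m).\]
Each cycle of $\sigma$ of length $l$ contributes a factor $\tr((QZ_1\cdots Z_m)^l)$ to $\Lambda_\sigma$. Define
\[\Delta_d=\Delta+\frac1d\prod_{i\neq i_0}(k_i+d).\]

\begin{theorem}\label{transcript}
For all $d\geq1$ and $\sigma\in\mathfrak S_d$,
\[\E\big|\E[\Lambda_\sigma\mid\tau]\big|\leq(Cd^2\Delta_d)^{d/2}\max\{1,k_*/d\}^{|\sigma|}.\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{split} to every side of every rectangle. This writes $\mu$ as a mixture of product measures, indexed by a random label $\omega$ that consists of $\tau$ and one piece for each player. Given $\omega$, the inputs of the players are independent, and that of player $p$ is $u_p$-regular. It suffices to prove the bound with $\omega$ in place of $\tau$.

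Let $k_{(p)}$ be the budget of player $p$. For fixed inputs of the others there are at most $2^{k_{(p)}}$ possible transcripts. Hence for integers $u\geq1$,
\[\Pr[u_p>u]\leq e^{-u}\sum_\tau\prod_{p'\neq p}\mu(S_{p'}(\tau))\leq2^{k_{(p)}}e^{-u},\]
and so $\|u_p\|_q\leq C(k_{(p)}+q)$. It follows that $\eta=1+\max_pu_p/(k_{(p)}+d)$ has $\|\eta\|_{md}\leq C$. Put
\[\kappa_i=2m\eta(k_i+d),\qquad\alpha=\prod_i\sqrt{\kappa_i},\qquad\beta=\alpha/\sqrt{\kappa_{i_0}}.\]
Given $\omega$, the input of the owner of $i$ is $\kappa_i$-regular, and $\kappa_i\geq\kappa_{i_0}\geq2md$. Moreover
\begin{equation}\label{ab}
\|\alpha\|_{2d}\leq C\prod_i\sqrt{k_i+d},\qquad\|\beta\|_{2d}\leq C\prod_{i\neq i_0}\sqrt{k_i+d}.
\end{equation}

\noindent\underline{Case 1: $d\geq k_*$.}

By independence, $\E[\Lambda_\sigma\mid\omega]$ is a contraction of one moment tensor for each player, with $Q$ between positions $m$ and $1$. In the vector case we regard each $Q$ as another tensor, of norm $1$. In the matrix case it is an inserted unitary. By our assumption on the owners no tensor is contracted with itself. So Fact \ref{contract} and (\ref{crude}) give $|\E[\Lambda_\sigma\mid\omega]|\leq(C\alpha)^d$. The theorem follows from (\ref{ab}), because $k_*+d\leq2d$.

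\medskip
\noindent\underline{Case 2: $d<k_*$.}

Now $\|\alpha\|_{2d}\leq C\sqrt{\Delta k_*}$ and $\|\beta\|_{2d}\leq C\sqrt\Delta$. Write $Z_i=M_i+Y_i$, using the centres of the pieces. Let $\ell=\tr(QM_1\cdots M_m)$, which is a \emph{real} function of $\omega$.

\begin{claim}\label{rem}
Let $\sigma'\in\mathfrak S_s$, with $\Lambda_{\sigma'}=1$ if $s=0$. If $j\geq 0$ and $1\leq j+s\leq2d$, then
\[|\E[(\Lambda-\ell)^j\Lambda_{\sigma'}\mid\omega]|\leq(C\sqrt{j+s}\,\beta)^j(C\alpha)^s.\]
\end{claim}
\begin{proof}
Fix $\omega$. We have $\Lambda-\ell=\sum_{\emptyset\neq I\subseteq[m]}R_I$, where $R_I$ is the trace with $Y_i$ at the positions in $I$ and $M_i$ elsewhere. Expand the $j$th power, and also substitute $Z_i=M_i+Y_i$ in $\Lambda_{\sigma'}$. There are at most $2^{m(j+s)}$ terms, and we bound one of them.

A factor $R_{\{i\}}$ is a linear function of $Y_i$ whose coefficients have norm at most $\prod_{l\neq i}|M_l|\leq C\beta$. Let $h_p$ be the product of those factors $R_{\{i\}}$ for which $p$ owns $i$, and let $j_p\leq j$ be their number. Subgaussianity and H\"older's inequality give $\|h_p\|_4\leq(C\sqrt j\,\beta)^{j_p}$.

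Collect the remaining occurrences of the $Y_i$ by owner. The expectation of the term is a contraction of copies of the $M_i$ and of one tensor $\E[h_p\,Y_{i_1}\otimes Y_{i_2}\otimes\cdots\mid\omega]$ for each player $p$. As in Case 1, Fact \ref{contract} applies. Each player's tensor has at most $m(j+s)\leq\kappa_{i_0}$ factors, so we can use (\ref{fine}); if it has none we use $|\E h_p|\leq\|h_p\|_4$. Apart from $\prod_p\|h_p\|_4$, each $M_i$ then costs $C\sqrt{\kappa_i}$, and each $Y_i$ costs
\[C((j+s)\kappa_i)^{1/4}\leq C\gamma\sqrt{\kappa_i},\qquad\text{where }\gamma=\Big(\frac{j+s}{\kappa_{i_0}}\Big)^{1/4}\leq1.\]
So a factor $R_I$ with $|I|\geq2$ costs at most $C\gamma^2\alpha=C\sqrt{j+s}\,\beta$. Each of the $s$ copies of the matrix product in $\Lambda_{\sigma'}$ costs at most $C\alpha$.
\end{proof}

We next bound $\ell$ by the cancellation argument of \cite[Lemma 4.1]{Wang}. For fixed $J_1$ and real $t$, replacing $A_1$ by $A_1e^{tJ_1}$ preserves $\mu$. It multiplies $Z_1$, and hence $\Lambda$, by $e^{-\ii t}$. So all positive powers of $\Lambda$ have mean zero.

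Let $d'\in\{d,d+1\}$ be even. The number $x=\|\ell\|_{d'}$ is finite, since $|\ell|\leq C\alpha$. Expand $0=\E(\ell+(\Lambda-\ell))^{d'}$. The first term is $\E\ell^{d'}=x^{d'}$, because $\ell$ is real. Claim \ref{rem} with $s=0$ and H\"older's inequality bound the others, so
\[x^{d'}\leq\sum_{j=1}^{d'}\binom{d'}jx^{d'-j}(C\sqrt{j\Delta})^j\leq\sum_{j=1}^{d'}x^{d'-j}(Cd'\sqrt\Delta)^j.\]
Here we used $j^{j/2}\leq j!$. This is impossible if $x>2Cd'\sqrt\Delta$. Therefore $\|\ell\|_d\leq Cd\sqrt\Delta$.

Finally, suppose $\sigma$ moves $s$ points, and let $\sigma'$ be its restriction to them. Then $\Lambda_\sigma=\Lambda^{d-s}\Lambda_{\sigma'}$. The binomial theorem and Claim \ref{rem} give
\[|\E[\Lambda_\sigma\mid\omega]|\leq(|\ell|+C\sqrt d\,\beta)^{d-s}(C\alpha)^s.\]
By H\"older's inequality the mean of this is at most $(Cd\sqrt\Delta)^d(\sqrt{k_*}/d)^s$. Since $s\leq2|\sigma|$ and $k_*>d$, the last factor is at most $(k_*/d)^{s/2}\leq(k_*/d)^{|\sigma|}$.
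\end{proof}

\section{From Traces to Characters}

We keep the setting of Section \ref{cond}. Define the level-$d$ kernel on $SO_n$ by
\[H_d(g)=\begin{cases}N_{(d)}P_d(g_{11})&\text{in the vector case,}\\[1mm]
\sum_{\lambda\text{ of level }d}N_\lambda\chi_\lambda(Qg)&\text{in the matrix case.}\end{cases}\]
Theorem \ref{transcript} loses a factor for each transposition in $\sigma$. The next lemma shows that the coefficients of $H_d$ make up for this.

\begin{lem}\label{expand}
Let $d\geq1$, $\vartheta\geq1$ and $d\vartheta\leq n/20$. There are numbers $W_\sigma$ with
\[H_d(A_1\cdots A_m)=n^{-md/2}\sum_{\sigma\in\mathfrak S_d}W_\sigma\E[\Lambda_\sigma\mid A],\qquad\sum_\sigma|W_\sigma|\vartheta^{|\sigma|}\leq(Cn/d)^d.\]
\end{lem}
\begin{proof}
The operator $K=\E(I+\ii J)^{\otimes d}=2^d\,\E\Pi_J^{\otimes d}$ is Hermitian and commutes with $SO_n\times\mathfrak S_d$. Its range consists of traceless tensors, because $\Pi_J^T\Pi_J=0$. So it acts as a scalar $b_\lambda$ on each $V_\lambda\otimes S^\lambda$ with $\lambda\vdash d$, and as zero on their orthogonal complement. With $g=A_1\cdots A_m$ we get
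\begin{equation}\label{K}
\E[\Lambda_\sigma\mid A]=n^{md/2}\tr\big(\sigma\,(Qg)^{\otimes d}K^m\big).
\end{equation}

In the vector case let $\phi$ be the projection of $e_1^{\otimes d}$ to the traceless tensors. It lies in $V_{(d)}$ and is fixed by the stabilizer of $e_1$. As $J_{11}=0$, we have $b_{(d)}|\phi|^2=\E(1+\ii J_{11})^d=1$, so $b_{(d)}\geq1$. For the identity permutation, (\ref{K}) equals $n^{md/2}b_{(d)}^{m-1}P_d(g_{11})$. Since $N_{(d)}\leq\binom{n+d-1}d\leq(Cn/d)^d$, the single coefficient $W_{\mathrm{id}}=N_{(d)}/b_{(d)}^{m-1}$ works.

In the matrix case we need all the $b_\lambda$. On the $S^\lambda$-isotypic part of $(\mathbb C^n)^{\otimes d}$, the projection $\Pi_J^{\otimes d}$ has trace $f^\lambda s_\lambda$. Hence $b_\lambda=2^ds_\lambda/N_\lambda$.

\begin{claim}\label{contents}
If $\lambda\vdash d$ has contents $x_1,\dots,x_d$, then
\[\frac1{b_\lambda}=\prod_t\frac{n-1+x_t}{n-1+2x_t}\prod_{s<t}\Big(1-\frac1{(n-1+x_s+x_t)^2}\Big).\]
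\end{claim}
\begin{proof}
Both sides are $1$ for the empty partition. Add a box of content $x$ to row $i$ of a partition $\lambda$, so that $\lambda_i-i=x-1$. Put $u(y)=(n+x+y)/(n+x+y-1)$. By (\ref{weyl}), $1/b_\lambda$ is multiplied by
\[\frac12\prod_{j\neq i}u(\lambda_j-j)=\frac1{2u(x-1)}\prod_{j=1}^{n/2}u(-j)\prod_y\frac{u(y)}{u(y-1)},\]
where $y$ runs over the contents of the old boxes and the last product telescopes along each row. The claim follows from
\[u(x-1)=\frac{n+2x-1}{n+2x-2},\qquad\prod_{j=1}^{n/2}u(-j)=\frac{2(n+x-1)}{n+2x-2},\]
and $u(y)/u(y-1)=1-(n-1+x+y)^{-2}$.
\end{proof}

By (\ref{weyl}) and Claim \ref{contents}, the number
\[w_\lambda=\frac{N_\lambda}{f^\lambda b_\lambda^m}=\frac{b_\lambda^{-(m+1)}}{d!}\prod_t(n+2x_t)\]
is an explicit symmetric rational function of the contents. Define $W=\sum_\sigma W_\sigma\sigma$ by substituting $\mathsf x_t$ for $x_t$ in this function.

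To see that $W$ is well defined, and to bound it, give $\mathbb C[\mathfrak S_d]$ the norm $\sum_\sigma|W_\sigma|\vartheta^{|\sigma|}$. This norm is submultiplicative, and $\mathsf x_t$ has norm at most $d\vartheta\leq n/20$. By the Neumann series, $n-1+\mathsf x_s+\mathsf x_t$ has an inverse of norm at most $2/n$, also for $s=t$. So the norm of $W$ is at most
\[\frac{(2n)^d}{d!}\Big(4^d(1+4/n^2)^{d^2}\Big)^{m+1}\leq(Cn/d)^d.\]
By Section \ref{reps}, $W$ acts on $S^\lambda$ as the scalar $w_\lambda$. Therefore
\[\tr\big(W(Qg)^{\otimes d}K^m\big)=\sum_{\lambda\vdash d}w_\lambda f^\lambda b_\lambda^m\chi_\lambda(Qg)=H_d(g),\]
and (\ref{K}) finishes the proof.
\end{proof}

Taking $\vartheta=\max\{1,k_*/d\}$ and applying Theorem \ref{transcript} gives the following.

\begin{corollary}\label{level}
If $1\leq d\leq n/20$ and $k_*\leq n/20$, then
\[\E\big|\E[H_d(A_1\cdots A_m)\mid\tau]\big|\leq\big(C\Delta_d/n^{m-2}\big)^{d/2}.\]
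\end{corollary}

\section{The Lower Bound}

We first show that a transcript can hardly tell inputs with a prescribed product from independent inputs. We write $\nu(\tau)$ for the probability of the transcript $\tau$ when the inputs have distribution $\nu$.

\begin{theorem}\label{mixing}
There is a constant $\delta_m>0$ such that the following holds for even $n$. Suppose consecutive positions have different owners, and take a deterministic protocol on $SO_n^m$ with budgets $1\leq k_i\leq\delta_mn$. Then for all $\rho\in[-1,1]$,
\[\sum_\tau|\mu^\rho(\tau)-\mu(\tau)|\leq C|\rho|\sqrt{\Delta/n^{m-2}}.\]
If positions $1$ and $m$ have different owners as well, then for all $g\in SO_n$,
\[\sum_\tau|\mu_g(\tau)-\mu(\tau)|\leq C\sqrt{\Delta/n^{m-2}}.\]
\end{theorem}
\begin{proof}
The first statement is the vector case. The second is the matrix case with $Q=g^{-1}$, and there we set $\rho=1$.

The function $g\mapsto\mu_g(\tau)$ is continuous. Indeed, passing from $g$ to $gg'$ amounts to replacing $A_m$ by $A_mg'$, the input of the owner of $m$ is Haar distributed under $\mu_g$, and translation is continuous in $L^1$. So in the vector case we may assume $|\rho|<1$, and pass to the limit afterwards. We claim that in both cases
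\begin{equation}\label{fourier}
\Pr[\tau]=\sum_{d\geq0}\rho^d\,\E_\mu[1_\tau H_d(A_1\cdots A_m)],
\end{equation}
where the left side is $\mu^\rho(\tau)$ or $\mu_g(\tau)$. In the vector case this is (\ref{poisson}). In the matrix case it is the Peter--Weyl series of the continuous function $g\mapsto\mu_g(\tau)$. The next paragraph shows that this series converges absolutely and uniformly, so (\ref{fourier}) holds at every $g$. The term $d=0$ is $\mu(\tau)$.

\medskip
\noindent\underline{High levels.}

Let $I_p$ be the set of positions of player $p$. By Schur orthogonality and Bessel's inequality,
\[\Big|\E_\mu\Big[1_{S_p(\tau)}\bigotimes_{i\in I_p}V_\lambda(A_i)\Big]\Big|=N_\lambda^{-|I_p|/2}y_{p,\lambda},\qquad\text{where }\sum_\lambda y_{p,\lambda}^2\leq\mu(S_p(\tau)).\]
The contribution of $\lambda$ to $\E_\mu[1_\tau H_d]$ is $N_\lambda$ times a contraction of these tensors. Between positions $m$ and $1$ stands the unitary $V_\lambda(Q)$ in the matrix case, and a rank one projection in the vector case. By Fact \ref{contract} the contribution has absolute value at most $N_\lambda^{1-m/2}\prod_py_{p,\lambda}$. There are at least two players, so $\sum_\lambda\prod_py_{p,\lambda}\leq\sqrt{\mu(\tau)}$. This proves the convergence.

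Let $D=\lfloor\delta'n\rfloor$, for a constant $\delta'\leq1/20$ to be chosen below. Choose $\delta_m$ so small that the hypothesis gives $k_i\leq D/(2m)$. There are then at most $2^{D/2}$ transcripts. By Lemma \ref{dim} and $m\geq3$, the levels above $D$ contribute in total at most
\[|\rho|\,2^{-D/2}\sum_\tau\sqrt{\mu(\tau)}\leq|\rho|\,2^{-D/4}\leq C|\rho|\sqrt{\Delta/n^{m-2}}.\]

\noindent\underline{Low levels.}

Put $z=\rho^2\Delta/n^{m-2}$. We may assume that $z$ is below a small constant, since otherwise the theorem is trivial. By Corollary \ref{level}, level $d\leq D$ contributes at most $q_d^{d/2}$, where $q_d=C_1\rho^2\Delta_d/n^{m-2}$ and $C_1$ does not depend on $\delta'$. We have $q_d\leq C_1(2d)^mz$ for all $d\geq1$. As $k_i\leq D$, we also have
\[q_D\leq C_1z+C_12^m(\delta')^{m-2}.\]
So $q_1,q_D\leq1/4$ when $\delta'$ and $z$ are small enough. Now $\Delta_d$ is a nonnegative combination of $d^{-1},1,d,d^2,\dots$, hence convex in $d$. Thus $q_d\leq1/4$ for all $1\leq d\leq D$, and
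\[\sum_{d=1}^Dq_d^{d/2}\leq\sum_{d\geq1}2^{-(d-1)}\sqrt{C_1(2d)^mz}\leq C\sqrt z.\qedhere\]
\end{proof}

We return to $m$ separate players, and remove the restriction on the budgets.

\begin{theorem}\label{lower}
Let $m\geq3$ be fixed and $n\geq4$. Consider randomized protocols with any budgets $k_1,\dots,k_m\geq1$ and any number of rounds.
\begin{enumerate}
\item Every protocol for $\Chain_m$, or for $\Prod_m$ with $n$ even, has advantage at most $C\sqrt{\Delta/n^{m-2}}$.
\item If $n^{-1/2}\leq\epsilon\leq1$, every protocol for $\Chain_{m,\epsilon}$ with error $1/3$ has $\Delta\geq\delta n^{m-2}/\epsilon^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
A chain instance of dimension $n-1$ embeds in dimension $n$, and increasing $\epsilon$ only makes the problem easier. So at the cost of constant factors we may assume $n$ is even. By (\ref{subst}) we may take all inputs from $SO_n$, and in part 1 it suffices to treat $\Prod_m$.

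Let $\delta_0=\min\{1,\delta_3,\dots,\delta_m\}$. Call a player \emph{light} if his budget is at most $\delta_0n$, and let $m'$ be the number of light players. Fix the inputs of all other players to $I$, so that their messages can be computed by everybody. This leaves a protocol for the same problem with $m'$ factors.

Suppose $m'\geq3$. The parameter $\Delta'$ of the light players satisfies $\Delta'/n^{m'-2}\leq C\Delta/n^{m-2}$. We apply Theorem \ref{mixing} for each value of the coins, and average. In part 1 the advantage is at most the difference between the probabilities of output $+1$ under $\mu_I$ and $\mu_{-I}$, which is at most $C\sqrt{\Delta/n^{m-2}}$.

In part 2 take $\rho=\min\{1,10\epsilon\}$. Under $\mu^{\pm\rho}$ the chain product has mean $\pm\rho$ and variance $(1-\rho^2)/n$. By Chebyshev's inequality it has absolute value at least $\epsilon$ and the sign of its mean, except with probability at most $1/81$. So the two probabilities of output $+1$ differ by at least $1/4$. Hence $1/4\leq C\epsilon\sqrt{\Delta/n^{m-2}}$.

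Suppose $m'\leq2$. Then $\Delta\geq(\delta_0n)^{m-2}$, so part 1 is trivial. If $m'\leq1$, then $\Delta\geq(\delta_0n)^{m-1}$, and part 2 follows from $\epsilon^{-2}\leq n$. If $m'=2$, the two light players can find the sign of an inner product of unit vectors whenever its absolute value is at least $\epsilon$. This solves the Gap-Hamming problem on $N=\lfloor\epsilon^{-2}\rfloor$ bits, which is to tell distance at most $N/2-\sqrt N$ from distance at least $N/2+\sqrt N$. That problem needs $\Omega(N)$ communication \cite{CR}. So the larger light budget is $\Omega(\epsilon^{-2})$, and part 2 follows again.
\end{proof}

\begin{corollary}\label{three}
With budgets $k_A,k_B,k_C\geq1$, the best advantage for $aBc$, and for $ABC$ with $n$ even, is $\Theta\big(\min\{1,\sqrt{(k_Ak_B+k_Bk_C+k_Ak_C)/n}\}\big)$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{upper} and \ref{lower}. If all budgets are at most $n$, the sum of the three products lies between $\Delta$ and $3\Delta$. Otherwise both the sum and $\Delta$ are at least $n$.
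\end{proof}

\begin{corollary}
For fixed $m\geq3$ and $n^{-1/2}\leq\epsilon\leq1$, we have $R(\Chain_{m,\epsilon})=\Theta\big((n^{m-2}/\epsilon^2)^{1/(m-1)}\big)$. For even $n$ we have $R(\Prod_m)=\Theta(n^{1-1/(m-1)})$, and in particular $R(ABC)=\Theta(\sqrt n)$.
\end{corollary}
\begin{proof}
Take all budgets equal in Theorems \ref{upper} and \ref{lower}.
\end{proof}

\section{Conclusion}

The main theorem of \cite{KL} concerns the budgets $k_A=1$, $k_B=\delta^2n^{1/3}$ and $k_C=10\delta n^{2/3}$. For these, Corollary \ref{three} gives error $1/2-O(\delta^{3/2})$. The same bound holds if Alice joins the conversation and says as much as Bob.

The tradeoff carries over to streaming. Suppose an algorithm for $aBc$ with error $1/3$ uses $s$ bits of memory and scans $a$, $B$, $c$ respectively $p_A,p_B,p_C\geq1$ times, the scans coming in any fixed order. The players can simulate it by writing down the memory after each scan. Hence
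\[s=\Omega\Big(\sqrt{n/(p_Ap_B+p_Bp_C+p_Ap_C)}\Big).\]

Theorem \ref{mixing} also applies to two players. Let $n$ be even, let Alice hold $A_1,A_3$, and let Bob hold $A_2,A_4$. By Theorems \ref{upper} and \ref{mixing}, telling product $I$ from product $-I$ takes $\Theta(n^{2/3})$ bits. These are valid inputs to the $ABCD$ problem of \cite{AGL}, so the $\Omega(\sqrt n)$ bound proved there improves to $\Omega(n^{2/3})$. In particular the $O(\sqrt n)$ protocol for $ABC$ does not extend to $ABCD$, contrary to a remark made without proof in \cite{AGL}.

\section{Open Problems}

\begin{enumerate}
\item Our constants depend on $m$. Determine the tradeoff when $m$ grows with $n$.
\item Determine the tradeoff for additive error $\epsilon<n^{-1/2}$.
\item With $p$ passes over the whole input, our space bound for $aBc$ is $\Omega(\sqrt n/p)$. Can it be raised to about $\sqrt{n/p}$?
\end{enumerate}

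\begin{thebibliography}{99}
\bibitem{AGL} S. Arunachalam, U. Girish and N. Lifshitz. One clean qubit suffices for quantum communication advantage. arXiv:2310.02406, 2023.
\bibitem{ABR} S. Axler, P. Bourdon and W. Ramey. \emph{Harmonic Function Theory}. Springer, 2nd edition, 2001.
\bibitem{CR} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem{EKLM} D. Ellis, G. Kindler, N. Lifshitz and D. Minzer. Product mixing in compact Lie groups. arXiv:2401.15456, 2024.
\bibitem{GSTW} U. Girish, M. Sinha, A. Tal and K. Wu. Fourier growth of communication protocols for XOR functions. \emph{FOCS}, 2023.
\bibitem{GW} R. Goodman and N. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
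\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KR} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem{KLim} H. Klauck and D. Lim. The power of one clean qubit in communication complexity. arXiv:1807.07762, 2018.
\bibitem{KL} H. Klauck and D. Lim. The $aBc$ problem and equator sampling R\'enyi divergences. arXiv:1912.11275, 2019.
\bibitem{KNR} I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. \emph{Comput. Complexity} 8, 1999.
\bibitem{Meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{OV} A. Okounkov and A. Vershik. A new approach to representation theory of symmetric groups. \emph{Selecta Math.} 2, 1996.
\bibitem{Raz} R. Raz. Exponential separation of quantum and classical communication complexity. \emph{STOC}, 1999.
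\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{Wang} C. Wang. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052, 2026.
\end{thebibliography}

\end{document}
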